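# ON CONVEX SETS WHICH LOCALIZE GLOBAL MAXIMA OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a bounded closed convex subset of a Banach space. We ask for which $V$ the condition of Drwalewska and Gajek forces every continuous function to have the same supremum over $V$ as over the whole space. In reflexive spaces these sets are characterized by a martingale version of property $(\alpha)$. Already in $\ell_2$ the resulting property is strictly weaker than the drop property and strictly stronger than $(\alpha)$. A Banach space contains a noncompact set of this kind if and only if it is weakly compactly generated and does not have the Schur property.

2020 *Mathematics Subject Classification*: 49K27, 46B20, 90C29.

*Key words and phrases*: localization of maxima, drop property, property $(\alpha)$, weakly compactly generated spaces, Pareto optimal solutions.

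**1. Introduction.** The purpose of this paper is to find the convex sets in which global maxima of *continuous* functions can be localized by the test of Drwalewska and Gajek [5]. They proved that the test is valid for upper semicontinuous functions and sequentially compact convex sets. Their Example 3.10 shows that compactness cannot simply be omitted, but the function used there is discontinuous. It turns out that for continuous functions the test remains valid on many noncompact sets with empty interior, where it fails for semicontinuous ones.

Throughout, $X$ is a real Banach space with dual $X'$ and closed unit ball $B_X$, and $V\subseteq X$ is nonempty, bounded, closed and convex. The set $D(x)=\operatorname{conv}(V\cup\{x\})$ is the *drop* determined by $x$.

For $f:X\to\mathbb R$ and $x\notin V$, the test in [5] reads $\partial f(V,x)\cap G(V,x)^*\ne\emptyset$. It asks for $x'\in X'$, nonnegative on $V-x$, and $y\in D(x)\setminus\{x\}$ such that $f(y)-f(x)\ge\langle x',y-x\rangle$. If some $x'$ works, then so does $x'=0$. Hence the test is equivalent to

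$$\exists v\in V,\ \lambda\in[0,1):\quad f(\lambda x+(1-\lambda)v)\ge f(x).\tag{1}$$

We call $f$ *$V$-ascending* if (1) holds for every $x\notin V$. We call $V$ *localizing* if

$$\sup_X f=\sup_V f\tag{2}$$

for every continuous $V$-ascending function $f:X\to\mathbb R$.

Two classical notions, going back to Rolewicz [14], are related to this one. The set $V$ has the *drop property* if every nonempty closed set $A$ disjoint from $V$ contains a point $y$ with $A\cap D(y)=\{y\}$. It has *property $(\alpha)$* if every sequence in $V$ which is maximizing for some nonzero $x'\in X'$ has a convergent subsequence.

By considering level sets and characteristic functions, one sees that the drop property amounts to (2) for all upper semicontinuous $V$-ascending functions (cf. [5, Remark 3.11]). In particular, sets with the drop property are localizing. Kutzarova and Rolewicz [11] showed that a noncompact set with the drop property has nonempty interior and forces $X$ to be reflexive. On the other hand, the drop theorem of Daneš [2] and the multidirectional mean value inequality (see [1], [7]) apply to every $V$, but they require a positive distance from $V$ or involve the values of $f$ on enlargements of $V$. None of these results identifies the sets for which (2) holds for continuous functions.

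Our main result is Theorem 3.1. It says that in a reflexive space $V$ is localizing if and only if it has the following martingale form of property $(\alpha)$. Split a nonconstant affine function, nonnegative on $V$, into finitely many affine functions nonnegative on $V$, split each of them again, and so on. If the pieces come asymptotically into contact with $V$, then the points of contact must have a cluster point. Property $(\alpha)$ is the case in which no splitting occurs. The condition is necessary in every Banach space. In separable Hilbert spaces its failure can be witnessed by a real-analytic function (Proposition 3.4).

Splitting is essential. In $\ell_2$, the unit ball of $\ell_p$ with $1<p<2$ is localizing without having the drop property, while the unit ball of $\ell_1$ has property $(\alpha)$ without being localizing (Example 3.8).

Theorem 3.6 shows that noncompact localizing sets exist precisely in the weakly compactly generated spaces without the Schur property. These include $c_0$ and $L_1[0,1]$, where the drop property implies compactness. The consequence for weak Pareto maxima is given in Proposition 3.7.

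We do not know whether the martingale condition is sufficient for sets with empty interior in nonreflexive spaces.

**2. Preliminary notions and results.** Let $\mathcal A$ be the Banach space of continuous affine functions $a:X\to\mathbb R$. Its norm is $\|a\|=\|a'\|+|a(0)|$, where $a'\in X'$ is the linear part of $a$.

By a *tree* we mean a union $T$ of disjoint nonempty finite sets $T_0=\{o\},T_1,T_2,\ldots$ in which every element of $T_{n+1}$ is a successor of exactly one element of $T_n$, and every element has a successor. We write $|s|=n$ for $s\in T_n$. For $m\ge|s|$, the set of descendants of $s$ in $T_m$ is denoted by $T_m(s)$.

**Definition 2.1.** A *supporting tree* of $V$ is a family $(a_s,v_s)_{s\in T}$ in $\mathcal A\times V$ such that

1° $a_o$ is nonconstant, and $a_s\ge0$ on $V$ for all $s\in T$;

2° $a_s=\sum_{t\in T_{n+1}(s)}a_t$ for all $s\in T_n$ and $n\ge0$;

3° $\sum_{s\in T_n}a_s(v_s)\to0$ as $n\to\infty$.

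A *cluster point* of the supporting tree is a point each neighbourhood of which contains $v_s$ for infinitely many $s$.

**Definition 2.2.** Let $H\supseteq V$ be closed and convex. For $x\in X$ and $\lambda\in(0,1)$ put

$$S(H,x,\lambda)=\{v\in V:\lambda x+(1-\lambda)v\notin H\}.$$

If $x\notin H$, this (possibly empty) set is called an *$H$-slice* of $V$.

When $H$ is a half-space supporting $V$, these are the usual slices. From the convexity of $H$ we get, for $0<\mu\le\lambda$ and $x\in[x_1,x_2]$,

$$S(H,x,\mu)\subseteq S(H,x,\lambda)\subseteq S(H,x_1,\lambda)\cup S(H,x_2,\lambda).\tag{3}$$

Recall that $X$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. It has the *Schur property* if its weakly convergent sequences converge in norm. We shall use the following known results.

**Theorem 2.3** (see [11]). *A noncompact bounded closed convex set has the drop property if and only if it has property $(\alpha)$ and nonempty interior.*

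**Theorem 2.4** (see [3], [15]). *For every weakly compact set $L\subseteq X$ there are a reflexive space $Y$ and an injective bounded operator $J:Y\to X$ with $L\subseteq J(B_Y)$. Every reflexive space has an equivalent norm $|\cdot|$ such that $y_n\to y$ weakly and $|y_n|\to|y|$ imply $|y_n-y|\to0$.*

**Theorem 2.5** (see [10]). *Every continuous real function on a separable Hilbert space is a uniform limit of real-analytic functions.*

The next lemma is a version of the Bishop–Phelps argument behind the drop theorem (cf. [2], [7]).

**Lemma 2.6.** *Let $f$ be continuous and $V$-ascending, and let $f(x)>\sup_Vf$. Then for every $\varepsilon>0$ there are $\lambda\in(0,\varepsilon)$ and $v\in V$ such that $f(\lambda x+(1-\lambda)v)\ge f(x)$.*

*Proof.* The set $A=\{y:f(y)\ge f(x)\}$ is closed and disjoint from $V$. For $y\in A$ let $m(y)$ be the infimum of those $\lambda\in(0,1)$ for which $\lambda y+(1-\lambda)V$ meets $A$. Such $\lambda$ exist by (1). Starting from $x_0=x$, choose

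$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)v_n\in A,\qquad v_n\in V,\quad 0<\lambda_n<\min\{1,m(x_n)+2^{-n}\}.$$

For $k>n$ we have $x_k\in\mu x_n+(1-\mu)V$ with $\mu=\lambda_n\cdots\lambda_{k-1}$. It therefore suffices to show that $\prod_n\lambda_n=0$.

Suppose not. Then $\sum(1-\lambda_n)<\infty$, and since $D(x)$ is bounded, $x_n$ converges to some $z\in A$. As $V$ is closed, $z\in\mu_nx_n+(1-\mu_n)V$, where $\mu_n=\prod_{k\ge n}\lambda_k$. Take $\lambda\in(0,1)$ and $v\in V$ with $\lambda z+(1-\lambda)v\in A$. This point lies in $\lambda\mu_nx_n+(1-\lambda\mu_n)V$. Hence $m(x_n)\le\lambda$ for all $n$, which contradicts $\lambda_n\to1$. ∎

**3. The main results.** We begin with the characterization of localizing sets.

**Theorem 3.1.** *Let $V$ be a nonempty bounded closed convex subset of a Banach space $X$. Consider the following conditions:*

(a) *$V$ is localizing;*

(b) *for every closed convex set $H$ with $V\subseteq H\ne X$, every continuous function $\psi:V\to\mathbb R$ is bounded on some $H$-slice of $V$;*

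(c) *every supporting tree of $V$ has a cluster point.*

*Then* (b)$\Rightarrow$(a)$\Rightarrow$(c). *If $X$ is reflexive, the three conditions are equivalent.*

*Proof.* (b)$\Rightarrow$(a). Suppose that $f$ is continuous and $V$-ascending, and that $\sup_Vf<c<\sup_Xf$. The set $U=\{x:f(x)>c\}$ is open and nonempty, and its closure misses $V$. Hence

$$\psi(v)=1/\operatorname{dist}(v,U)$$

is continuous on $V$.

Consider the closed convex sets which contain $V$ and miss $U$. Since $U$ is open, the closure of the union of a chain of such sets is again such a set. By Zorn's lemma there is a maximal one, $H$, and clearly $H\ne X$. Put

$$E=\{x\in X:\psi\text{ is bounded on }S(H,x,\lambda)\text{ for some }\lambda\in(0,1)\}.$$

By (3), $E$ is convex. It contains $H$, because $S(H,x,\lambda)=\emptyset$ for $x\in H$.

We show that $E\cap U=\emptyset$. Let $x\in U$. Lemma 2.6 gives $\lambda_n\to0$ and $v_n\in V$ with $\lambda_nx+(1-\lambda_n)v_n\in U$. Thus $v_n\in S(H,x,\lambda_n)$. By (3), for each fixed $\lambda$ we have $v_n\in S(H,x,\lambda)$ for all large $n$. Moreover,

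$$\operatorname{dist}(v_n,U)\le\lambda_n\|x-v_n\|\to0,$$

so $\psi(v_n)\to\infty$. Hence $x\notin E$.

Consequently, $\overline E$ is a closed convex set which contains $H$ and misses $U$. By maximality, $E=H$. This means that $\psi$ is unbounded on every $H$-slice, so (b) fails.

(a)$\Rightarrow$(c). Let $(a_s,v_s)_{s\in T}$ be a supporting tree without cluster points. Put

$$\varepsilon_n=\sum_{s\in T_n}a_s(v_s),\qquad \lambda_n=\min\Big\{\frac12,\ \sqrt{\varepsilon_n}+\frac1{n+1}\Big\},\qquad \eta_n=\frac{\lambda_n^2}{\operatorname{card}T_n}.$$

Then $\lambda_n\to0$ and $\varepsilon_n/\lambda_n\to0$. Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$f(y)=\sum_{n=0}^\infty\ \sum_{s\in T_n}n\,\theta\Big(\frac{\|y-v_s\|^2}{\lambda_n}\Big)\,\theta\Big(2+\frac{a_s(y)}{\eta_n}\Big).\tag{4}$$

The term with index $s\in T_n$ vanishes outside the ball with centre $v_s$ and radius $\sqrt{2\lambda_n}$. These radii tend to $0$, the sets $T_n$ are finite, and there is no cluster point. Therefore the sum is locally finite and $f$ is locally Lipschitz.

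Let $O=\{x:a_s(x)<0\text{ for some }s\}$. By 1°, $O$ is nonempty and disjoint from $V$. Clearly, $f=0$ outside $O$. We claim that

$$\sup_{D(x)}f=\infty\quad\text{for every }x\in O.\tag{5}$$

Indeed, let $a_s(x)=-\delta<0$. For $n\ge|s|$ and $t\in T_n(s)$ put $y_t=\lambda_nx+(1-\lambda_n)v_t\in D(x)$. By 2°, for all large $n$,

$$\sum_{t\in T_n(s)}a_t(y_t)=\lambda_na_s(x)+(1-\lambda_n)\sum_{t\in T_n(s)}a_t(v_t)\le-\lambda_n\delta+\varepsilon_n\le-\lambda_n^2.$$

Hence $a_t(y_t)\le-\eta_n$ for some $t\in T_n(s)$. Since $V$ is bounded, for large $n$ we also have

$$\|y_t-v_t\|^2=\lambda_n^2\|x-v_t\|^2\le\lambda_n.$$

Thus $f(y_t)\ge n$, which proves (5).

Condition (1) holds at the points of $O$ by (5), and at the other points outside $V$ with $\lambda=0$. So $f$ is $V$-ascending, while $\sup_Vf=0$ and $\sup_Xf=\infty$. Hence (a) fails.

(c)$\Rightarrow$(b) for reflexive $X$. Suppose that $H\supseteq V$ is a proper closed convex subset of $X$ and that a continuous function $\psi$ is unbounded on every $H$-slice. The sets $V_k=\{v\in V:|\psi(v)|\ge k\}$ are then nonempty. Put

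$$\Gamma=\{a\in\mathcal A:a\ge0\text{ on }H\},\qquad\Gamma_0=\{a\in\mathcal A:\inf_Ha=0\}.$$

First we show that for all $a\in\Gamma_0$, $k\in\mathbb N$ and $\varepsilon>0$ there are finitely many $b_i\in\Gamma_0$ and $v_i\in V_k$ with

$$\Big\|a-\sum_ib_i\Big\|<\varepsilon,\qquad\sum_ib_i(v_i)<\varepsilon.\tag{6}$$

Let $Q\subseteq\mathcal A\times\mathbb R$ be the convex cone of all pairs $(\sum_i b_i,\ r+\sum_i b_i(v_i))$, where the sums are finite and nonempty, $b_i\in\Gamma$, $v_i\in V_k$ and $r\ge0$. Suppose that $(a,0)\notin\overline Q$. By the separation theorem there are $L\in\mathcal A'$ and $\tau\ge0$ such that

$$L(a)<0,\qquad L(b)+\tau b(v)\ge0\quad\text{for all }b\in\Gamma,\ v\in V_k.\tag{7}$$

Since $X$ is reflexive, $L(b)=\langle b',z\rangle+\sigma b(0)$ for some $z\in X$ and $\sigma\in\mathbb R$. Fix $M>|\sigma|$. As $\inf_Ha=0$, there is $w\in H$ with $L(a)+Ma(w)<0$. The point $x=(z+Mw)/(\sigma+M)$ satisfies

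$$(\sigma+M)\,b(x)=L(b)+Mb(w)\quad\text{for all }b\in\mathcal A.$$

In particular $a(x)<0$, so $x\notin H$. By (7),

$$(\sigma+M)\,b(x)+(\tau+1)\,b(v)\ge0\quad\text{for all }b\in\Gamma,\ v\in V_k.$$

Put $\lambda=(\sigma+M)/(\sigma+M+\tau+1)\in(0,1)$. Then every $b\in\Gamma$ is nonnegative on $\lambda x+(1-\lambda)V_k$, so this set is contained in $H$. Hence $|\psi|<k$ on the $H$-slice $S(H,x,\lambda)$, a contradiction.

Thus $(a,0)\in\overline Q$, and we obtain (6) with $\varepsilon/2$ in place of $\varepsilon$ and with $b_i\in\Gamma$. Since $0\le\inf_Hb_i\le b_i(v_i)$, replacing each $b_i$ by $b_i-\inf_Hb_i$ gives (6) as stated.

Now we build the tree. As $H\ne X$, there is $b_o\in\Gamma_0$ with $\|b_o'\|=1$. Take any $v_o\in V$. Given $T_n$ and $b_s\in\Gamma_0$ for $s\in T_n$, apply (6) to each $b_s$ with $k=n+1$ and $\varepsilon=2^{-n-2}/\operatorname{card}T_n$. This yields $T_{n+1}$ together with $b_t\in\Gamma_0$ and $v_t\in V_{n+1}$, $t\in T_{n+1}$, such that

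$$\sum_{s\in T_n}\Big\|b_s-\sum_{t\in T_{n+1}(s)}b_t\Big\|<2^{-n-2},\qquad\sum_{t\in T_{n+1}}b_t(v_t)<2^{-n-2}.\tag{8}$$

We remove the errors in the way familiar from the construction of martingales in nondentable sets (see [4, Chapter V]). By (8), the limits

$$a_s=\lim_{m\to\infty}\sum_{t\in T_m(s)}b_t$$

exist in $\mathcal A$, belong to $\Gamma$ and satisfy 2°. Moreover,

$$\sum_{s\in T_n}\|a_s-b_s\|\le2^{-n-1}.$$

For $n=0$ this shows that $a_o$ is nonconstant. Together with (8) and the boundedness of $V$, it also gives 3°. So $(a_s,v_s)_{s\in T}$ is a supporting tree. It has no cluster point, because $|\psi(v_s)|\ge|s|$ and $\psi$ is continuous on the closed set $V$. Hence (c) fails. ∎

**Remark 3.2.** For uniformly continuous $V$-ascending functions, (2) holds for every $V$. Indeed, the points supplied by Lemma 2.6 approach $V$ as $\varepsilon\to0$.

**Corollary 3.3.** *In any Banach space, a localizing set $V$ has property $(\alpha)$ and is weakly compact. If it is not compact, then $V-V$ spans a dense subspace. A set with nonempty interior is localizing if and only if it has the drop property.*

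*Proof.* Let $(v_n)$ be a maximizing sequence for $x'\ne0$. Taking one-point sets $T_n$ and $a_s=\sup_Vx'-x'$, we get a supporting tree. So $(v_n)$ has a cluster point, and $(\alpha)$ holds.

In particular, every functional attains its supremum over $V$, so $V$ is weakly compact by James's theorem [8] (cf. [13]). If some $x'\neq0$ is constant on $V$, then every sequence in $V$ is maximizing for $x'$, and $V$ is compact. The last assertion follows from Theorem 2.3, since compact convex sets always have the drop property. ∎

In reflexive spaces, the failure of localization is always witnessed by a more regular function.

**Proposition 3.4.** *Let $X$ be reflexive and suppose that $V$ is not localizing. Then there is a locally Lipschitz $V$-ascending function whose supremum is $0$ over $V$ and $\infty$ over $X$. It can be chosen of class $C^\infty$ if $X$ is a Hilbert space, and real-analytic if $X$ is a separable Hilbert space.*

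*Proof.* By Theorem 3.1 there is a supporting tree without cluster points. The function $f$ in (4) settles the first two cases. For the third, put

$$\rho(x)=\inf_{s\in T}\Big(\|x-v_s\|+\frac1{|s|+1}\Big).$$

This function is Lipschitz and $\inf_V\rho=0$. It is positive everywhere because there is no cluster point. By Theorem 2.5 there are real-analytic functions $p$ and $q$ with

$$|p-(2/\rho+1)|\le1,\qquad|q-p\,(f-\rho)|\le1.$$

Then $p\ge2/\rho$, so $F=q/p$ is real-analytic and $|F-(f-\rho)|\le\rho/2$.

Outside $O$ we have $-3\rho/2\le F\le-\rho/2<0$. Hence $\sup_VF=0$, and (1) holds for $F$ with $\lambda=0$ at every $x\notin O\cup V$. For $x\in O$, it follows from (5) that $F$ is unbounded above on $D(x)$. ∎

The drop property is known to be separably determined [12]. For localizing sets there is an analogous statement in terms of quotients.

**Proposition 3.5.** (i) *If $W$ is a localizing subset of a Banach space $Y$ and $J:Y\to X$ is a bounded operator with dense range, then $J(W)$ is localizing.*

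(ii) *If $X$ is reflexive, then $V$ is localizing if and only if its image in every separable quotient of $X$ is localizing.*

*Proof.* (i) By Corollary 3.3, $J(W)$ is weakly compact, hence closed. Let $f$ be continuous and $J(W)$-ascending, and let $y\notin W$. If $Jy\in J(W)$, then $f\circ J$ satisfies (1) at $y$ with $\lambda=0$. Otherwise (1) for $f$ at $Jy$ lifts to $y$. So $f\circ J$ is $W$-ascending, and

$$\sup_Xf=\sup_Yf\circ J=\sup_Wf\circ J=\sup_{J(W)}f.$$

(ii) Necessity follows from (i). If $V$ is not localizing, take a supporting tree without cluster points and let $X_0$ be the closed linear span of the points $v_s$. Let $N$ be the common kernel of all $a_s'$ and of a sequence of norm-one functionals which norms $X_0$.

By reflexivity, $X/N$ has a separable dual, so it is separable. The quotient map is isometric on $X_0$, and every $a_s$ factors through it. The image of $V$ therefore has a supporting tree without cluster points, and is not localizing. ∎

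We now determine the spaces in which noncompact localizing sets occur. Let $\mathcal W(X)$ be the space of nonempty weakly compact convex subsets of $X$ with the Hausdorff metric.

**Theorem 3.6.** *Let $X$ be a Banach space.*

(i) *If $X$ is not WCG, then its localizing sets are exactly the compact convex ones.*

(ii) *If $X$ is WCG, then the localizing sets are dense in $\mathcal W(X)$.*

(iii) *If $X$ is not reflexive, then the noncompact localizing sets form a set of first category in $\mathcal W(X)$.*

*In particular, $X$ contains a noncompact localizing set if and only if it is WCG and does not have the Schur property.*

*Proof.* (i) This follows from Corollary 3.3.

(ii) Let $C_0\in\mathcal W(X)$; after a translation, $0\in C_0$. Apply Theorem 2.4 to the union of $C_0$ and a weakly compact set generating $X$. We get $Y$, the norm $|\cdot|$ and an operator $J$ with dense range. The set $C=J^{-1}(C_0)$ is bounded, closed and convex, and $J(C)=C_0$.

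For $\delta,\gamma>0$ let $p$ be the Minkowski functional of $C_\delta=C+\delta B_Y$, and put

$$W=\{y\in Y:p(y)+\gamma|y|\le1\}.$$

Then $W$ has nonempty interior. With $R=\sup_{y\in C_\delta}|y|$ we have $(1+\gamma R)^{-1}C_\delta\subseteq W\subseteq C_\delta$. So $J(W)$ is as close to $C_0$ as we wish when $\delta$ and $\gamma$ are small.

We check that $W$ has property $(\alpha)$. Let $(w_n)\subseteq W$ be maximizing for a nonzero functional. Passing to a subsequence, we may assume that $w_n\to w\in W$ weakly. The functional attains its maximum over $W$ at $w$, so $p(w)+\gamma|w|=1$. By weak lower semicontinuity of $p$,

$$\limsup\gamma|w_n|\le1-\liminf p(w_n)\le1-p(w)=\gamma|w|.$$

Hence $|w_n|\to|w|$, and so $w_n\to w$ in norm. By Theorem 2.3, $W$ is localizing, and by Proposition 3.5(i) so is $J(W)$.

(iii) The noncompact sets form an open subset of $\mathcal W(X)$. In this subset, let two players alternately choose nonempty open sets $\mathcal U_0\supseteq\mathcal V_0\supseteq\mathcal U_1\supseteq\mathcal V_1\supseteq\cdots$. By the Banach–Mazur theorem (see [9, 8.33]), it suffices to give a strategy for the second player under which no member of $\bigcap_n\mathcal V_n$ is localizing.

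Choose $\mathcal V_0$ and $R,\delta>0$ so that every member of $\mathcal V_0$ lies in $RB_X$ and cannot be covered by finitely many closed balls of radius $\delta$. Fix a nonconstant $a_o\in\mathcal A$ with $1\le a_o\le3$ on $RB_X$.

Suppose that we have constructed points $u_1,\ldots,u_n$ and functions $a_s$, $s\in T_n$, which add up to $a_o$ and are positive on every member of $\mathcal V_n$. Given $\mathcal U_{n+1}$, take $C\in\mathcal U_{n+1}$ and a point $u=u_{n+1}\in C$ at distance greater than $\delta$ from $u_1,\ldots,u_n$. Put $\kappa=1/(n+2)$. Choose $\beta\in(0,\kappa)$ so small that, whenever $\|e\|\le\beta$,

$$C_e:=\operatorname{conv}(C\cup\{u+e,u-e\})\in\mathcal U_{n+1},\qquad|a_s(u\pm e)-a_s(u)|<\kappa a_s(u)\quad(s\in T_n).$$

Choose $M$ with $a_s(u)<M\min_Ca_s$ for all $s\in T_n$. Since $X$ is not reflexive, the weakly compact set $M(C-C)$ omits some $e\in\beta B_X$. Hence there is $x'\in X'$ with $\langle x',e\rangle=1$ and $|x'|\le1/M$ on $C-C$. Give each $s\in T_n$ two successors $s_+,s_-$ and set

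$$a_{s_\pm}(x)=\tfrac12\big(a_s(x)\pm(1-\kappa)\,a_s(u)\,\langle x',x-u\rangle\big).$$

These two functions add up to $a_s$. They are positive on $C$ and at $u+e$ and $u-e$, hence on $C_e$. Also $a_{s_\pm}(u\mp e)<\kappa a_s(u)$.

Let $\mathcal V_{n+1}\subseteq\mathcal U_{n+1}$ be a small open ball about $C_e$. We can arrange that all $a_{s_\pm}$ are positive on each member of $\mathcal V_{n+1}$, and that each member contains points $v_{s_\pm}$ with

$$\|v_{s_\pm}-u_{n+1}\|<\kappa,\qquad a_{s_\pm}(v_{s_\pm})<\kappa a_s(u).$$

For such points, $\sum_{t\in T_{n+1}}a_t(v_t)<2\kappa a_o(u)\le6/(n+2)$.

Thus every $V\in\bigcap_n\mathcal V_n$ has a supporting tree. This tree has no cluster point, since the sequence $(u_n)$ is $\delta$-separated. By Theorem 3.1, $V$ is not localizing.

Finally, $\mathcal W(X)$ has a noncompact member if and only if $X$ fails the Schur property. Since the noncompact members form an open set, the last assertion follows from (i), (ii) and Corollary 3.3. ∎

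To pass to vector-valued functions, let $Z$ be a locally convex space and let $K\ne Z$ be a closed convex cone in $Z$ with nonempty interior $K^0$. A point $v_0\in\Omega\subseteq X$ is a *weak P-maximum* of $g:X\to Z$ over $\Omega$ if $g(x)-g(v_0)\notin K^0$ for all $x\in\Omega$. Fix $k_0\in K^0$. The standard scalarization

$$\xi(z)=\sup\{t\in\mathbb R:z-tk_0\in K\}$$

is finite and continuous, $\xi(0)=0$, and $\xi(z)>0$ if and only if $z\in K^0$ (see [6]).

**Proposition 3.7.** *Let $V$ be localizing, let $g:X\to Z$ be continuous, and let $v_0$ be a weak P-maximum of $g$ over $V$. Then $v_0$ is a weak P-maximum over $X$ if and only if $f=\xi(g(\cdot)-g(v_0))$ is $V$-ascending. If $V$ is not localizing, this equivalence fails for some continuous real-valued $g$.*

*Proof.* The point $v_0$ is a weak P-maximum over $\Omega\ni v_0$ exactly when $\sup_\Omega f=0=f(v_0)$. If this holds for $\Omega=X$, then (1) holds with $v=v_0$ and $\lambda=0$. The converse follows from (2).

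If a continuous $V$-ascending function $h$ violates (2), take $K=[0,\infty)$, $k_0=1$ and $g=\max\{h,\sup_Vh\}$. This function is $V$-ascending and constant on $V$, and no point of $V$ is its global maximum. ∎

We finish with examples which separate the three properties.

**Example 3.8.** Let $X=\ell_2$, with unit vectors $e_n$, and let $B_p\subseteq X$ be the unit ball of $\ell_p$.

(i) Let $1<p<2$. By uniform convexity and Theorem 2.3, $B_p$ has the drop property in $\ell_p$. So it is localizing in $X$ by Proposition 3.5(i). In $X$ it is noncompact and has empty interior, so it does not have the drop property there.

(ii) The set $B_1$ has property $(\alpha)$. Indeed, for $0\neq y\in\ell_2$ the set $I=\{i:|y_i|=\|y\|_\infty\}$ is finite and $\sup_{i\notin I}|y_i|<\|y\|_\infty$. Therefore $\sum_{i\notin I}|x_i|\to0$ along any maximizing sequence for $y$.

However, $B_1$ is not localizing. Take $T_n=\{-1,1\}^n$, $v_o=e_1$ and, for $s\in T_n$,

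$$a_s(x)=2^{-n}\Big(1-x_1-\sum_{i=1}^ns_ix_{i+1}\Big),\qquad v_s=s_ne_{n+1}\quad(n\ge1),$$

with $a_o(x)=1-x_1$. This is a supporting tree without cluster points.

Here (4) can be replaced by the simpler locally finite sum

$$f(x)=\sum_{n=1}^\infty n\,\Big(|x_n|-\frac12\Big)^+\Big(\sum_{i=1}^n|x_i|-1\Big)^+,$$

which vanishes on $B_1$. If $\sum_{i\le m}|x_i|=1+\delta>1$ and $n\ge m$, then $f(\frac14x\pm\frac34e_n)\ge n\delta/16$ for a suitable sign. So $f$ is $B_1$-ascending and unbounded.

**Example 3.9.** Let $X=L_q[0,1]$ with $1\le q<2$, and let $q'$ be the conjugate exponent. Let $B$ be the unit ball of $L_2[0,1]$ and $0\neq h\in L_2[0,1]$. Put

$$P=\Big\{u\in L_2:\int_0^1uh\le0\Big\},\qquad V=B\cap P.$$

Then $V$ is localizing in $X$ if and only if $h\notin L_{q'}$.

If $h\in L_{q'}$, then the functional $h$ attains its maximum over $V$ on a hyperplane section of $B$. This section is not compact in $X$, so $(\alpha)$ fails.

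If $h\notin L_{q'}$, then $P$ is dense in $X$. Suppose that a continuous $V$-ascending function $f$ violates (2), and pick $u_0\in P$ with $f(u_0)>\sup_Vf$. The set $A=\{u\in P:f(u)\ge f(u_0)\}$ is closed in $L_2$ and disjoint from $B$. By the drop property of $B$ in $L_2$, there is $y\in A$ with $A\cap\operatorname{conv}(B\cup\{y\})=\{y\}$. Since $\operatorname{conv}(V\cup\{y\})\subseteq P$, this contradicts (1).

**Remark 3.10.** Not every localizing set is a continuous linear image of a set with the drop property. Suppose that the half-ball in Example 3.9 were equal to $J(W)$, where $W\subseteq Y$ has the drop property. Then $W$ would be noncompact, so it would have property $(\alpha)$ and nonempty interior. By the closed graph theorem, $J$ would be a bounded operator from $Y$ onto $L_2$. The half-ball would then have property $(\alpha)$ in $L_2$, which is false because its flat face is not compact.
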